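\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\ws}{w^\star}
\allowdisplaybreaks

\begin{document}
\title{The Performance Limit of Sub-Gradient Diffusion Learning on Every Network, and How to Overcome It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ying and Sayed showed that $N$ agents running stochastic sub-gradient diffusion with a constant step-size $\mu$ settle within $O(\mu)$ of the optimal risk. Their bound has three terms, due to non-smoothness, gradient noise, and the network. It leaves open whether cooperation delivers the topology-independent $N$-fold gain that is known for smooth risks. This work answers the question in two parts. First, we determine the worst-case coefficient of $\mu$, up to absolute constants, for every irreducible combination matrix and every profile of noise powers. The coefficient is governed by collision probabilities of random walks and by a singular value of the network Laplacian. It shows that the $N$-fold gain fails however small the step-size is, even when all agents share one two-dimensional risk. Second, we show that this limit belongs to the algorithm and not to the network. A modified strategy, with one sub-gradient evaluation per sample and the same order of adaptation rate, removes the non-smoothness and network terms to first order and divides the noise term by $N$. It does so for every strongly convex affine-Lipschitz risk in any fixed dimension.
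\end{abstract}

\section{Introduction and Review of \cite{YS2}}
We begin with the setting of Ying and Sayed \cite{YS2}. A network of $N$ agents has a left-stochastic irreducible combination matrix $A=[a_{\ell k}]$, whose Perron vector satisfies $Ap=p$, $p_k>0$, and $\sum_kp_k=1$. The agents seek a minimizer $\ws$ of
\begin{equation}
J(w)=\sum_{k=1}^Np_kJ_k(w),\qquad w\in\mathbb{R}^M,
\end{equation}
where the risks $J_k$ are convex and possibly non-differentiable. Starting from $w_{k,0}=0$, they run diffusion with exponential smoothing:
\begin{align}
w_{k,i}&=\sum_{\ell}a_{\ell k}\big(w_{\ell,i-1}-\mu\,\widehat g_\ell(w_{\ell,i-1})\big),\label{atc}\\
\bar w_{k,L}&=\frac1{S_L}\sum_{j=0}^L\theta^{L-j}w_{k,j},\qquad S_L=\sum_{j=0}^L\theta^{L-j}.\label{smooth}
\end{align}
Here $\widehat g_k(w_{k,i-1})=g_k(w_{k,i-1})+s_{k,i}$, where $g_k$ is a measurable selection from $\partial J_k$ and $s_{k,i}$ is gradient noise. General weights $q_k$ and step-sizes $\mu_k=\mu q_k/p_k$ are allowed in \cite{YS2}. That case reduces to the present one when $J_k$ and its noise are multiplied by $q_k/p_k$.

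\subsection{Data Model and Assumptions}
We work under the conditions of \cite{YS1,YS2}, and also allow $\eta=0$.
\begin{enumerate}
\item Each $J_k$ is $\eta$-strongly convex with $\eta\ge0$, and $J$ has a minimizer $\ws$. We fix $b_k\in\partial J_k(\ws)$ with $\sum_kp_kb_k=0$.
\item The sub-gradients are affine-Lipschitz: for all $g\in\partial J_k(w)$ and $g'\in\partial J_k(w')$,
\begin{equation}
\|g-g'\|\le c\|w-w'\|+d_k.\label{aff}
\end{equation}
This forces $c\ge\eta$. Two numbers $0<d\le G$ bound the non-smoothness and the disagreement among the risks:
\begin{equation}
\sum_kp_kd_k^2\le d^2,\qquad\sum_kp_k\big(d_k^2+\|b_k\|^2\big)\le G^2.\label{dG}
\end{equation}
\item Given the past and the points of evaluation, the noises are zero-mean and uncorrelated across agents. The noise of agent $k$ at a point $w$ has conditional second moment at most $\beta^2\|w-\ws\|^2+\sigma_k^2$.
\end{enumerate}
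A \emph{problem} is a choice of dimension, risks, sub-gradient selections, and noise that meets these conditions. For $\eta>0$, primitive $A$, small $\mu$, and suitable $\theta=1-O(\mu)$, the conclusion of \cite{YS2} is
\begin{equation}
\limsup_{L\to\infty}\sum_kp_k\big(\E J_k(\bar w_{k,L})-J_k(\ws)\big)\le\frac\mu2\sum_kp_k\Big(f_k^2+\sigma_k^2+2h\big[f_k^2+\|b_k\|^2+\tfrac12\big]\Big),\label{old}
\end{equation}
where one may take $f_k^2=2d_k^2$, and $h$ is a constant that depends on the network and on the problem.

\subsection{Interpretation of Result}
Three observations place (\ref{old}) among the available results.
\begin{enumerate}
\item For smooth risks, each agent has steady-state excess risk at most $\frac\mu4\sum_kp_k^2\sigma_k^2+o(\mu)$ \cite{Sayed,Chen}; see also \cite{Versini}. With uniform weights and equal noise powers, the leading term is $\mu\sigma^2/(4N)$ on every topology. This $N$-fold gain is a main reason to cooperate, and (\ref{old}) does not show it.
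\item For non-smooth risks, the standard analyses \cite{NO,DAW,NOR} control the disagreement through a mixing rate. They lead to a factor $1/(1-\lambda)$, where $\lambda$ is the second singular value of the combination matrix. Refined upper bounds appear in \cite{Neglia}, and recent last-iterate bounds under linear growth \cite{Wu} also depend on $1-\lambda$. Olshevsky \cite{Olsh} showed, on a specific family of symmetric networks without noise, that such a factor can persist.
\item Finer measures of the topology than $1-\lambda$ have been used in upper bounds for smooth risks \cite{Vogels,Takezawa}. We know of no matching upper and lower bounds that describe how noise, non-smoothness, and an arbitrary topology interact.
\end{enumerate}

\subsection{This Work}
We identify the coefficient that should replace the one in (\ref{old}). Theorem~\ref{t1} gives a finite-time upper bound, and Theorem~\ref{t2} matches it on every network with a problem that does not depend on $\mu$. Theorem~\ref{t3} then shows that a modified strategy attains $\frac\mu2\sum_kp_k^2\sigma_k^2+o(\mu)$ at every agent.

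Several ingredients are borrowed. The energy function behind Theorem~\ref{t1} is a finite-window form of the neighborhood norm of Vogels, Hendrikx, and Jaggi \cite{Vogels}. The singular value that appears there was introduced by Chatterjee \cite{Chat} to study empirical averages of non-reversible Markov chains. The modified strategy combines Nesterov's scheme \cite{Nest}, randomized smoothing, and stratified sampling \cite{Haber}. The pairing of the first two is due to Duchi, Bartlett, and Wainwright \cite{DBW}, and Scaman et al.\ \cite{Scaman} implemented it over a spanning tree. Those methods average exactly across all agents, and the Lipschitz constant remains in their leading term.

\emph{Notation}: For block vectors $v=\mathrm{col}\{v_1,\dots,v_N\}$, we write $\langle u,v\rangle_p=\sum_kp_ku_k\tran v_k$ and $\|v\|_p^2=\langle v,v\rangle_p$. Matrices of size $N\times N$ act on the blocks. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

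\section{Problem Formulation}
\subsection{Network Model}
Let $P=A\tran$, and let $\Pi$ replace every block of $v$ by $\sum_kp_kv_k$. Then $\Pi$ is an orthogonal projection for $\langle\cdot,\cdot\rangle_p$, and $P\Pi=\Pi P=\Pi$. Jensen's inequality gives $\|Pv\|_p\le\|v\|_p$. By irreducibility, $I-P$ is invertible on the null space of $\Pi$.

Two features of the network will matter. The first is the smallest $\tau\ge0$ such that
\begin{equation}
\|Pv-\Pi v\|_p\le\tau\|v-Pv\|_p\quad\text{for all }v.\label{tau}
\end{equation}
It is the norm of $P(I-P)^{-1}=(I-P)^{-1}-I$ on the null space of $\Pi$. For $N\ge2$, it therefore differs by at most one from Chatterjee's relaxation time, the inverse of the smallest nonzero singular value of $I-P$.

The second feature measures how much noise survives $t$ combination steps:
\begin{equation}
\chi(t)=\sum_{k,\ell}p_k[P^t]_{k\ell}^2\,\sigma_\ell^2,\qquad\nu(T)=\frac1T\sum_{t=1}^T\chi(t).\label{nu}
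\end{equation}
When all $\sigma_\ell=\sigma$, the ratio $\chi(t)/\sigma^2$ is the probability that two independent random walks, started together at an agent drawn from $p$, occupy the same agent at time $t$. Since $\chi(t)=\E\|P^ts\|_p^2$ for independent zero-mean $s_\ell$ of variance $\sigma_\ell^2$, it is non-increasing and at least $\sum_kp_k^2\sigma_k^2$. We call the network \emph{uniform} if, for each $t$, the sum $\sum_\ell[P^t]_{k\ell}^2\sigma_\ell^2$ is the same for all $k$. Vertex-transitive combination policies with equal noise powers are uniform.

\subsection{Diffusion Strategy}
The left side of (\ref{old}) evaluates each risk at a different point and can be negative. We instead judge every agent by the aggregate risk:
\begin{equation}
\ER_L=\sum_kp_k\big(\E J(\bar w_{k,L})-J(\ws)\big).
\end{equation}
The two measures agree when the risks are identical. The performance of (\ref{atc})--(\ref{smooth}) will be described by
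\begin{equation}
\boxed{\;\Phi=\min_{T\in\{1,2,\dots\}}\big\{d^2T+\nu(T)\big\},\qquad\Lambda=\Phi+\tau dG.\;}\label{Lam}
\end{equation}

\section{Network Performance}
The results of this section need neither reversibility nor aperiodicity of $A$.

\begin{theorem}[\textsc{Upper bound}]\label{t1}
Let $T\ge1$ be an integer, and suppose that
\begin{equation}
24\mu\big((T+\tau)c^2+\beta^2\big)\le\eta,\qquad1-\frac{\mu\eta}8\le\theta\le1,\qquad S_L\ge\tau.\label{step}
\end{equation}
Put $R=\|\ws\|+\mu\tau G$. Then $\ER_L\le40\,\cE$, where
\begin{equation}
\cE=\frac{\theta^LR^2}{\mu S_L}+\mu\big(d^2T+\nu(T)+\tau dG\big)+\frac{\mu^2\tau^2G^2c^2}{\eta}.\label{E}
\end{equation}
If $\eta=0$, then (\ref{step}) requires $c=\beta=0$, and the last term is read as zero. If the risks are identical, then $\ER_L\le3\cE$, with $\tau$ replaced by zero in (\ref{step}), $R$, and (\ref{E}).
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{A}.\end{IEEEproof}

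\begin{theorem}[\textsc{Lower bound}]\label{t2}
Fix any irreducible $A$, any $\{\sigma_k\}$, any $0<d\le G$, and any $\eta\ge0$. There is a problem with $M\le N+1$, $\ws=0$, $c=\eta$, and $\beta=0$, not depending on $\mu$, $\theta$, or $L$, with the following property.
\begin{enumerate}
\item[(a)] If $\eta>0$, then $\limsup_{L\to\infty}\ER_L\ge\mu\Lambda/2200$ for all sufficiently small $\mu$ and all $\theta\in[0,1]$.
\item[(b)] If $\eta=0$ and $\theta=1$, then there is an $L_0$ such that $\ER_L\ge\mu\Lambda/2200$ for all $L\ge L_0$ and all $\mu>0$.
\end{enumerate}
On a uniform network, the same statements with $\Phi$ in place of $\Lambda$ hold for a problem with identical risks and $M\le2$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{B}.\end{IEEEproof}

Together, the two theorems determine the steady-state limit.

\begin{corollary}[\textsc{Performance limit}]\label{c1}
Let $c\ge\eta>0$ and $\theta=1-\mu\eta/8$. On every network,
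\begin{equation}
\frac\Lambda{2200}\;\le\;\sup_{\rm problems}\;\limsup_{\mu\to0}\;\limsup_{L\to\infty}\;\frac{\ER_L}\mu\;\le\;40\Lambda.
\end{equation}
On a uniform network, the supremum over problems with identical risks lies between $\Phi/2200$ and $3\Phi$.
\end{corollary}
\begin{IEEEproof}
Use Theorem~\ref{t2}(a), and Theorem~\ref{t1} with the minimizing $T$ in (\ref{Lam}). Since $S_L\to8/(\mu\eta)$, condition (\ref{step}) holds for small $\mu$ and large $L$.
\end{IEEEproof}

The same quantity determines the best rate that a constant step-size can give without strong convexity.

\begin{corollary}[\textsc{Convex risks}]
Let $\eta=c=\beta=0$ and $\theta=1$, and consider the problems with $\|\ws\|\le R_0$, where $R_0>0$. On every network, for all sufficiently large $L$,
\begin{equation}
\frac{R_0}{100}\sqrt{\frac\Lambda L}\;\le\;\inf_{\mu>0}\;\sup_{\rm problems}\ER_L\;\le\;200R_0\sqrt{\frac\Lambda L}.
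\end{equation}
\end{corollary}
\begin{IEEEproof}
For the upper bound, take $\mu=R_0/\sqrt{\Lambda L}$ in Theorem~\ref{t1}, so that $R\le2R_0$ for large $L$. For the lower bound, consider the noise-free risks $J_k(w)=a|w-R_0|$ with $a=\min\{d/2,R_0/(2\mu L)\}$. The iterates do not pass $R_0/2$ by time $L$, so $\ER_L\ge aR_0/2$. The larger of this value and the value $\mu\Lambda/2200$ from Theorem~\ref{t2}(b) is at least $\min\{dR_0/4,\,R_0\sqrt{\Lambda/(8800L)}\}$.
\end{IEEEproof}

\subsection{Interpretation of Results}
The two parts of $\Lambda$ have different causes.
\begin{enumerate}
\item[(1)] $\Phi$ describes a competition between averaging and non-smoothness. Letting the network average the noise for $T$ steps reduces its power to $\nu(T)$, at a price of $d^2T$. The best $T$ does not grow as $\mu\to0$, which is why small step-sizes do not restore the $N$-fold gain. In particular, suppose that $\sigma_k=\sigma$ and that each neighborhood has at most $\Delta$ agents. Then $\chi(1)\ge\sigma^2/\Delta$, so that
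\begin{equation}
\Phi\ge2d\sigma/\sqrt\Delta
\end{equation}
for every $N$ and every choice of combination weights.
\item[(2)] $\tau dG$ is the price of differences among the risks. If $\lambda=\|P-\Pi\|_p<1$, then $\tau\le\lambda/(1-\lambda)$, so the usual spectral-gap dependence follows. On directed networks $\tau$ can be much smaller than this bound, and it is finite even when $\lambda=1$.
\end{enumerate}

\section{Recovering the Gain from Cooperation}
The limit in Corollary~\ref{c1} arises because fresh noise moves the points at which sub-gradients are evaluated before the network has averaged it. The strategy below evaluates sub-gradients near a smoothed iterate $y_k$, which responds slowly to the fast iterate $z_k$. A small perturbation of the evaluation point rounds off the kinks of the risk.

Choose an integer $m\ge1$, and set
\begin{equation}
n=m^M,\qquad\bar\mu=n\mu,\qquad\epsilon=\bar\mu\eta/2,\qquad r=\bar\mu^{3/2}.\label{par}
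\end{equation}
Divide $[-r,r]^M$ into $n$ equal cubic cells. One round uses $n$ successive samples at each agent, with one sub-gradient evaluation per sample.

\medskip\noindent\rule{\linewidth}{1pt}\\
\textbf{Diffusion with smoothed and stratified evaluation points}\\[-2mm]
\rule{\linewidth}{0.5pt}\\
\textbf{Initialization}: $y_k=z_k=0$.\\
\textbf{In each round, each agent $k$} draws independent points $\xi_{k,1},\dots,\xi_{k,n}$, one uniformly from each cell, and computes
\begin{align}
x_k&=\frac{y_k+\epsilon z_k}{1+\epsilon},\qquad u_k=\frac{z_k+\epsilon y_k}{1+\epsilon},\qquad\widetilde g_k=\frac1n\sum_{t=1}^n\widehat g_k(x_k+\xi_{k,t}),\label{n1}\\
y_k^+&=\sum_\ell a_{\ell k}\big(x_\ell-\epsilon\bar\mu\,\widetilde g_\ell\big),\qquad z_k^+=\sum_\ell a_{\ell k}\big(u_\ell-\bar\mu\,\widetilde g_\ell\big).\label{n2}
\end{align}
\textbf{Output} after $j$ rounds: the current value of $y_k$, denoted by $y_{k,j}$.\\[-2mm]
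\rule{\linewidth}{1pt}

\begin{theorem}[\textsc{Network-independent performance}]\label{t3}
Let $A$ be primitive and $\eta>0$, and put $\kappa_m=\frac12\min\{1,M^{3/2}/m\}$. There are $K<\infty$ and $\bar\mu_0>0$, depending only on $A$, $M$, $\|\ws\|$, and the constants in the assumptions, such that whenever $n\mu\le\bar\mu_0$, every agent satisfies, after $i=nj$ samples,
\begin{equation}
\E J(y_{k,j})-J(\ws)\le Ke^{-\mu\eta i/2}+\frac\mu2\sum_\ell p_\ell^2\big(\sigma_\ell^2+\kappa_md_\ell^2\big)+K(n\mu)^{3/2}.\label{new}
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{C}.\end{IEEEproof}

\begin{corollary}[\textsc{Only the noise term remains}]\label{c3}
With $m=\lfloor\mu^{-1/(3M+2)}\rfloor$, every agent satisfies
\begin{equation}
\limsup_{j\to\infty}\E J(y_{k,j})-J(\ws)\le\frac\mu2\sum_\ell p_\ell^2\sigma_\ell^2+O\big(\mu^{1+1/(3M+2)}\big)\qquad(\mu\to0).
\end{equation}
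\end{corollary}
\begin{IEEEproof}
Both $\mu/m$ and $(m^M\mu)^{3/2}$ have the order of the stated remainder.
\end{IEEEproof}

For a doubly-stochastic $A$ and equal parameters, the choice $m=1$ already gives the leading term $\mu(\sigma^2+d^2/2)/(2N)$. This improves the single-agent bound $\mu(\sigma^2+f^2)/2$ of \cite{YS1} at least $N$-fold. Corollary~\ref{c3} goes further and matches the smooth-case expression within a factor of two, with no condition on the structure of the kinks. The strategy does require a known strong-convexity constant $\eta$. Its remainder depends on the network and, in Corollary~\ref{c3}, decays slowly in high dimension.

\section{Examples}
\noindent\textbf{Example 1 (Saturation of the gain).} Let $\sigma_k=\sigma\ge2d$, and let $P$ be doubly stochastic and normal, with eigenvalues $\lambda_j$. Then
\begin{equation}
\chi(t)=\frac{\sigma^2}N\sum_j|\lambda_j|^{2t},\qquad\tau=\max_{\lambda_j\ne1}\frac{|\lambda_j|}{|1-\lambda_j|}.\label{normal}
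\end{equation}
For the lazy simple random walk on a torus of dimension $D\in\{1,2\}$, the explicit eigenvalues give $\chi(t)\asymp\sigma^2(1/N+t^{-D/2})$. For a vertex-transitive expander with fixed $\Delta$ and $\lambda<1$, we have $\chi(1)\ge\sigma^2/\Delta$ and $\chi(t)\le\sigma^2(1/N+\lambda^{2t})$. Minimizing over $T$ gives the orders below, with constants that depend on $\Delta$ and $\lambda$ for the expander. The last column is $\sigma^2/\Phi$. By Corollary~\ref{c1}, it is the order of the gain in worst-case performance over a single agent when the risks are identical.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Network&$\Phi$&Gain of (\ref{atc})--(\ref{smooth})\\\hline
Complete ($P=\Pi$)&$\sigma^2/N+d^2$&$\min\{N,(\sigma/d)^2\}$\\
Expander&$\sigma^2/N+d\sigma$&$\min\{N,\sigma/d\}$\\
Square torus&$\sigma^2/N+d\sigma\sqrt{\log(\sigma/d)}$&$\min\{N,(\sigma/d)/\sqrt{\log(\sigma/d)}\}$\\
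Ring&$\sigma^2/N+d^{2/3}\sigma^{4/3}$&$\min\{N,(\sigma/d)^{2/3}\}$
\end{tabular}
\end{center}
For (\ref{n1})--(\ref{n2}), the gain as $\mu\to0$ is at least of order $N$ in all four cases, even when the risks differ.\hfill$\Box$

\medskip\noindent\textbf{Example 2 (Directed links).} On the lazy undirected ring, $\tau\asymp N^2$. Suppose instead that each agent averages its own value with that of its predecessor only. Then $1-\lambda$ is still of order $N^{-2}$ and the order of $\Phi$ is unchanged, but (\ref{normal}) gives $\tau=\cot(\pi/N)\le N/\pi$.

On the square torus with $N$ agents, the lazy walk has $\tau\asymp N$. The walk that moves right with probability $1/\sqrt2$, and up otherwise, has relaxation time of order $N^{2/3}$ \cite[Thm.~2.5]{Chat}, so $\tau\asymp N^{2/3}$ for large $N$. This walk is periodic, and bounds based on $1-\lambda$ say nothing about it.\hfill$\Box$

\section{Conclusion}
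On every network, the worst-case excess risk of sub-gradient diffusion is of order $\mu\Lambda$. We have not optimized the absolute constants. Unlike in the smooth case, the topology affects the leading term and caps the benefit of adding agents. Changing where the sub-gradients are evaluated removes this cap, and leaves a first-order bound that depends only on the noise powers and the Perron vector.

\appendices
\section{Proof of Theorem~\ref{t1}}\label{A}
Auxiliary symbols are local to each appendix. Let
\[
x_j=\mathrm{col}\{w_{k,j}-\ws\},\qquad\gamma_j=\mathrm{col}\{g_k(w_{k,j})-b_k\},\qquad b=\mathrm{col}\{b_k\},\qquad s_j=\mathrm{col}\{s_{k,j}\}.
\]
By (\ref{aff}), $\|\gamma_j\|_p\le d+c\|x_j\|_p$. Since $\Pi b=0$, we can define $u=-P(I-P)^{-1}b$, which satisfies $\Pi u=0$, $u=P(u-b)$, and $\|u\|_p\le\tau G$. The shifted error $e_j=x_j-\mu u$ then obeys
\begin{equation}
e_{j+1}=P(e_j-\mu\gamma_j-\mu s_{j+1}).\label{err}
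\end{equation}
Let $B_k(w)=J_k(w)-J_k(\ws)-b_k\tran(w-\ws)\ge0$, so that $\sum_kp_kB_k=J-J(\ws)$. Strong convexity gives
\begin{equation}
\langle\gamma_j,x_j\rangle_p\ge\sum_kp_kB_k(w_{k,j})+\frac\eta2\|x_j\|_p^2.\label{sc}
\end{equation}
Write $\zeta$ for the last term of (\ref{E}). Since $c\ge\eta$, we have $\eta\mu^2\tau^2G^2\le\zeta$.

\subsection{Energy inequality}
Define
\[
V(v)=\frac1T\sum_{t=0}^{T-1}\|P^tv\|_p^2,\qquad Q_t(v,v')=\langle v,v'\rangle_p-\langle P^tv,P^tv'\rangle_p,\qquad Q(v)=Q_T(v,v).
\]
Because $P$ is a contraction, $0\le Q_t(v,v)\le Q(v)\le\|v\|_p^2$ for $t\le T$. The Cauchy--Schwarz inequality for $Q_t$ gives $Q_t(\gamma,e)\le\|\gamma\|_p\sqrt{Q(e)}$. Hence
\begin{align}
V\big(P(e-\mu\gamma)\big)&=V(e)-\frac{Q(e)}T-2\mu\langle\gamma,e\rangle_p+\frac{2\mu}T\sum_{t=1}^TQ_t(\gamma,e)+\mu^2V(P\gamma)\nonumber\\
&\le V(e)-\frac{Q(e)}{2T}-2\mu\langle\gamma,e\rangle_p+3T\mu^2\|\gamma\|_p^2.\label{en}
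\end{align}
The noises are uncorrelated and $\sum_kp_k[P^t]_{k\ell}^2\le p_\ell$, so
\begin{equation}
\E\|P^ts_{j+1}\|_p^2\le\chi(t)+\beta^2\E\|x_j\|_p^2.\label{noise}
\end{equation}
Introduce the scalars
\[
\mathsf V_j=\E V(e_j),\quad\mathsf Q_j=\E Q(e_j),\quad\mathsf X_j=\E\|x_j\|_p^2,\quad\mathsf B_j=\sum_kp_k\E B_k(w_{k,j}).
\]
We combine (\ref{err})--(\ref{noise}) with $\mu(6Tc^2+\beta^2)\le\eta/4$ and with
\[
2\mu^2\langle\gamma_j,u\rangle_p\le2\mu^2\tau dG+\frac{\mu\eta}4\|x_j\|_p^2+4\mu\zeta.
\]
The result is
\[
\mathsf V_{j+1}\le\mathsf V_j-2\mu\mathsf B_j-\frac{\mu\eta}2\mathsf X_j-\frac{\mathsf Q_j}{2T}+\mu^2\big(6Td^2+\nu(T)+2\tau dG\big)+4\mu\zeta.
\]
Also $\mathsf V_j\le2\mathsf X_j+2\mu^2\tau^2G^2$, and so
\begin{equation}
(1-\theta)\mathsf V_j\le\frac{\mu\eta}4\mathsf X_j+\frac{\mu\zeta}4.\label{VX}
\end{equation}
Therefore
\[
\mathsf V_{j+1}+2\mu\mathsf B_j+\frac{\mu\eta}4\mathsf X_j+\frac{\mathsf Q_j}{2T}\le\theta\mathsf V_j+\mu^2\big(6Td^2+\nu(T)+2\tau dG\big)+5\mu\zeta.
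\]
Let $\omega_j=\theta^{L-j}/S_L$, and write $[\mathsf B]=\sum_{j=0}^L\omega_j\mathsf B_j$, and likewise for the other scalars. Multiply the last inequality by $\omega_j$ and sum. The $\mathsf V$ terms telescope and $\mathsf V_0\le R^2$, so the remaining right side is at most $6\mu\cE$. Using (\ref{step}) for the last item, we obtain
\begin{equation}
\begin{gathered}
[\mathsf B]\le3\cE,\qquad\eta[\mathsf X]\le24\cE,\qquad[\mathsf Q]\le12\mu T\cE,\qquad\mathsf V_{L+1}\le6\mu S_L\cE,\\
\mu\big((T+\tau)c^2+\beta^2\big)[\mathsf X]\le\cE.
\end{gathered}\label{five}
\end{equation}
If the risks are identical, we may take $b=u=0$. Then $\tau$ plays no role above, and convexity gives $\ER_L\le[\mathsf B]\le3\cE$.

\subsection{Disagreement of the smoothed iterates}
Let $\bar e=\sum_j\omega_je_j$ and $\bar x=\bar e+\mu u$. By orthogonality and (\ref{tau}),
\begin{equation}
\|\bar e-\Pi\bar e\|_p^2=Q(\bar e)+\|P^T\bar e-\Pi\bar e\|_p^2\le Q(\bar e)+\tau^2\|P^{T-1}(I-P)\bar e\|_p^2.\label{split}
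\end{equation}
Convexity gives $\E Q(\bar e)\le[\mathsf Q]$. Summation by parts in (\ref{err}) gives
\[
(I-P)\bar e=\omega_0e_0+(1-\theta)\sum_{j=1}^L\omega_je_j-\frac{e_{L+1}}{S_L}-\mu P\sum_{j=0}^L\omega_j\gamma_j-\mu P\sum_{j=0}^L\omega_js_{j+1}.
\]
Apply $\tau P^{T-1}$ to these five terms. We use $\|P^{T-1}v\|_p^2\le V(v)$, the orthogonality of the noise over time, and $\chi(T)\le\nu(T)$. We also use (\ref{VX}), (\ref{five}), $\omega_j\le1/S_L$, $1-\theta\le1/S_L$, and $\tau\le S_L$. In order, the mean-square norms are at most
\begin{align*}
\tau^2\omega_0^2\mathsf V_0&\le\mu\tau\cE,&\tau^2(1-\theta)^2[\mathsf V]&\le7\mu\tau\cE,\\
\tau^2\mathsf V_{L+1}/S_L^2&\le6\mu\tau\cE,&2\tau^2\mu^2\big(d^2+c^2[\mathsf X]\big)&\le4\mu\tau\cE,\\
\tau^2\mu^2\big(\nu(T)+\beta^2[\mathsf X]\big)/S_L&\le2\mu\tau\cE.
\end{align*}
Since $(1+\sqrt7+\sqrt6+2+\sqrt2)^2<91$, Minkowski's inequality and (\ref{split}) yield
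\begin{equation}
\big(\E\|\bar x-\Pi\bar x\|_p^2\big)^{1/2}\le\sqrt{91\mu(T+\tau)\cE}+\mu\tau G.\label{dis}
\end{equation}

\subsection{Excess risk}
By convexity and (\ref{aff}),
\[
B_\ell(\bar w_{k,L})\le B_\ell(\bar w_{\ell,L})+\big(d_\ell+c\|\bar x_k\|\big)\|\bar x_k-\bar x_\ell\|.
\]
Average with weights $p_kp_\ell$, and note that $\sum_{k,\ell}p_kp_\ell\|\bar x_k-\bar x_\ell\|^2=2\|\bar x-\Pi\bar x\|_p^2$. The Cauchy--Schwarz inequality and (\ref{dis}) give
\[
\ER_L\le[\mathsf B]+\sqrt2\big(d+c\sqrt{[\mathsf X]}\big)\Big(\sqrt{91\mu(T+\tau)\cE}+\mu\tau G\Big).
\]
Now $\mu(T+\tau)d^2\le\cE$, $\mu\tau dG\le\cE$, and $c\sqrt{[\mathsf X]}\,\mu\tau G=\sqrt{\eta[\mathsf X]\zeta}$. With (\ref{five}), we conclude that
\[
\ER_L\le\big(3+\sqrt2(2\sqrt{91}+1+\sqrt{24})\big)\cE\le40\cE.
\]

\section{Proof of Theorem~\ref{t2}}\label{B}
Smoothing suppresses fluctuations, so a lower bound must exhibit a bias. We give three problems. In two of them, auxiliary coordinates track the median size of the error and turn it into a bias.

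All risks have the form $J_k(w)=U_k(w)+\frac\eta2\|w\|^2$, where $U_k$ is a maximum of finitely many linear functions and $\sum_kp_kU_k\ge0$. Thus $\ws=0$ and $J(\ws)=0$. We choose sub-gradients of $U_k$ that are constant along rays. Put $\varepsilon=\mu\eta<1$ and $v_j=\mathrm{col}\{w_{k,j}\}/\mu$, and let $\gamma_j$ collect the chosen sub-gradients of the $U_k$ at time $j$. Then
\begin{equation}
v_{j+1}=P\big((1-\varepsilon)v_j-\gamma_j-s_{j+1}\big),\qquad v_0=0.\label{res}
\end{equation}
Write $\av(a)=\frac1{L+1}\sum_{j=0}^L\E a_j$. For a fixed problem, $o(1)$ denotes a term that vanishes as $L\to\infty$ and then $\varepsilon\to0$. If $\eta=0$, only $L\to\infty$ is involved, and (\ref{res}) does not depend on $\mu$.

In each problem we find a linear function $\cL\le\sum_kp_kU_k$ and bound from below the quantity
\[
C_L=\av\Big(\sum_kp_k\cL(v_k)\Big).
\]
This suffices. For $\theta=1$, we have $\ER_L\ge\mu C_L$. For $\theta<1$ and $\eta>0$, the sequence $\E v_j$ will be bounded. Exponential smoothing changes the Ces\`aro means of a bounded sequence by a vanishing amount, so $\limsup_L\ER_L\ge\mu\liminf_LC_L$.

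\subsection{The term $d^2$}
Take $M=1$, no noise, and $U_k(x)=a\max\{3x,-x\}$ with $a=d/4$. Choose the slope $3a$ at zero. This problem has $d_k=d$ and $b_k=0$, and all agents follow the same trajectory. From $[0,a)$, the scaled iterate moves into $[-3a,-2a)$. While negative, it increases by at least $a$ per step and stays below $a$. It therefore returns to $[0,a)$ in cycles of length at most four, each with sum at most $-a$. With $\cL(x)=-ax$,
\begin{equation}
C_L\ge d^2/64-o(1).\label{L1}
\end{equation}

\subsection{A common construction}
Partition the agents into groups, and let $\pi(k)$ be the group of $k$. Write $w=(x,y)$, where $x$ is scalar and $y$ has one coordinate per group. Given $a_k\ge0$, scalars $b_k$ with $\sum_kp_kb_k=0$, and $0<\delta\le d/6$, set
\begin{equation}
U_k(w)=b_kx+\phi_k(w),\qquad\phi_k(w)=\max\big\{a_k|x|-\delta y(\pi(k)),\;\delta y(\pi(k))\big\}.
\end{equation}
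Then $\phi_k\ge0$, $(b_k,0)\in\partial J_k(0)$, and (\ref{aff}) holds with $c=\eta$ and $d_k^2=4(a_k^2+\delta^2)$. Condition (\ref{dG}) holds whenever
\begin{equation}
\|a\|_p\le d/6,\qquad\|b\|_p\le7G/12.\label{adm}
\end{equation}
We take $\cL(w)=\delta\sum_kp_ky(\pi(k))$.

In both uses of the construction, there will be a block vector $v^\circ$ and sub-gradients $\gamma_k^\circ\in\partial U_k(v_k^\circ)$ with $v^\circ=P(v^\circ-\gamma^\circ)$. Put $e_j=v_j-v^\circ$. Expanding the square in (\ref{res}) and using $-2\langle e_j,v^\circ\rangle_p\le\|e_j\|_p^2+\|v^\circ\|_p^2$, we get
\begin{align}
\E\|e_{j+1}\|_p^2\le{}&(1-\varepsilon)\E\|e_j\|_p^2-2(1-\varepsilon)\E\langle e_j,\gamma_j-\gamma^\circ\rangle_p\nonumber\\
&+\varepsilon\|v^\circ\|_p^2+\E\|\gamma_j-\gamma^\circ+\varepsilon v^\circ\|_p^2+\E\|s_{j+1}\|_p^2.\label{fej}
\end{align}
The inner product is nonnegative by monotonicity, and the $\gamma_j$ are bounded. Hence $\E\|v_j\|_p^2=O(1+\min\{j,1/\varepsilon\})$. Averaging (\ref{res}) now gives
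\begin{equation}
(I-P)\av(v)=-P\av(\gamma)+o(1),\qquad\Pi\av(\gamma)=o(1).\label{bal}
\end{equation}
Write $v_k=(x_k,y_k)$ and $Y_k=y_k(\pi(k))$. The $y$-part of $\gamma_j$ has norm at most $\delta$. By (\ref{bal}) and the definition of $\tau$, we have $\|\av(y)-\Pi\av(y)\|_p\le\tau\delta+o(1)$. Consequently,
\begin{equation}
C_L\ge\delta\sum_kp_k\av(Y_k)-\tau\delta^2-o(1).\label{probe}
\end{equation}

\subsection{The term $\Phi$}
Let $T_*$ be the first positive integer with $d^2T_*\ge\nu(T_*)$, so that $\Phi\le2d^2T_*$. If $T_*=1$, then (\ref{L1}) already gives $\Phi/128-o(1)$. Otherwise put $T=T_*-1$, for which
\[
\nu(T)>d^2T,\qquad\Phi\le4d^2T.
\]
Let the noise act only on $x$, and let it be $\mathcal N(0,\sigma_k^2)$, independently over agents and time. Take $b=0$ and $v^\circ=\gamma^\circ=0$, and define
\[
\rho_k=\sum_{t=1}^T\sum_\ell[P^t]_{k\ell}^2\sigma_\ell^2,\qquad a_k=\frac d8\sqrt{\frac{\rho_k}{T\nu(T)}},\qquad m_k=\frac{\sqrt{\rho_k}}4-\sum_{t=1}^T[P^ta]_k.
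\]
Then $\|a\|_p=d/8$, so (\ref{adm}) holds. Since $\langle a,P^ta\rangle_p\le\|a\|_p^2$,
\begin{equation}
\sum_kp_ka_km_k\ge\frac d{32}\sqrt{T\nu(T)}-\frac{d^2T}{64}\ge\frac{d^2T}{64}\ge\frac\Phi{256}.\label{am}
\end{equation}
Group together the agents with equal pairs $(a_k,m_k)$. On a uniform network there is one group, so the risks are identical and $M=2$. We need three facts.

First, for $j\ge T$ and small $\varepsilon$,
\begin{equation}
\Pr\{|x_{k,j}|<m_k\}\le1/4.\label{anti}
\end{equation}
This is trivial if $m_k\le0$. Otherwise, unroll (\ref{res}) for $T$ steps. This writes $x_{k,j}$ as a sum of three terms: a variable determined at time $j-T$, a Gaussian variable independent of it, and a remainder of modulus at most $\sum_{t=1}^T[P^ta]_k$. The Gaussian variable has variance at least $(1-\varepsilon)^{2T}\rho_k\ge2\rho_k/\pi$, so its density is at most $1/(2\sqrt{\rho_k})$. The event in (\ref{anti}) forces it into an interval of length $\sqrt{\rho_k}/2$ that is determined at time $j-T$. This proves (\ref{anti}).

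Second, the slope of $\phi_k$ in $y(\pi(k))$ equals $-\delta$ when $2\delta Y_k<a_k|x_k|$, and is never above $\delta$. The second relation in (\ref{bal}) therefore gives, for each group $\mathcal G$,
\begin{equation}
\sum_{k\in\mathcal G}p_k\,\av\big(\mathbb I[2\delta Y_k\ge a_k|x_k|]\big)\ge\frac12\sum_{k\in\mathcal G}p_k-o(1).\label{half}
\end{equation}

Third, all $y$-coordinates stay at or above $-\delta$. Indeed, adaptation does not decrease a negative coordinate, it leaves a nonnegative one at or above $-\delta$, and combination preserves the bound.

Let $m_k^+=\max\{m_k,0\}$. By (\ref{anti}) and (\ref{half}), the event $2\delta Y_k\ge a_km_k^+$ has weighted frequency at least $1/4-o(1)$ within each group. By the third fact,
\[
\delta Y_k\ge\tfrac12a_km_k^+\,\mathbb I[2\delta Y_k\ge a_km_k^+]-\delta^2.
\]
Since $a_km_k^+$ is constant on groups, (\ref{probe}) and (\ref{am}) give
\begin{equation}
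C_L\ge\frac18\sum_kp_ka_km_k-(1+\tau)\delta^2-o(1)\ge\frac\Phi{2048}-(1+\tau)\delta^2-o(1).\label{L2}
\end{equation}

\subsection{The term $\tau dG$}
Assume $\tau>0$. Use no noise, and put each agent in its own group. By the definition of $\tau$, there are $f,z\in\mathbb R^N$ with
\[
\Pi f=\Pi z=0,\qquad\|f\|_p=\|z\|_p=1,\qquad\tau(I-P)z=Pf.
\]
With $\alpha=d/6$, set $a_k=\alpha|z_k|$ and $b_k=-\frac G2f_k-\frac\alpha2z_k$. These satisfy (\ref{adm}). Define $v^\circ$ by
\[
x^\circ=\tfrac12G\tau z,\qquad y_\ell^\circ(k)=\frac{a_k|x_k^\circ|}{2\delta}\quad\text{for all }\ell.
\]
The two branches of $\phi_k$ are equal at $v_k^\circ$, and the average of their sub-gradients is $(\alpha z_k/2,0)$. Hence $\gamma_k^\circ=(-Gf_k/2,0)$ belongs to $\partial U_k(v_k^\circ)$, and $v^\circ=P(v^\circ-\gamma^\circ)$, as required.

The $x$-part of $\gamma_j-\gamma^\circ$ has norm at most $3\alpha/2$, and its $y$-part has norm at most $\delta$. Subtract $(I-P)v^\circ=-P\gamma^\circ$ from (\ref{bal}). Since $\Pi z=0$ and $\alpha\le G/6$,
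\begin{equation}
\langle z,\av(x)\rangle_p\ge\frac{G\tau}2-\frac{3\alpha\tau}2-o(1)\ge\frac{G\tau}4-o(1).\label{zx}
\end{equation}
Any sub-gradient $g$ of the positively homogeneous function $\phi_k$ at $w$ satisfies $g\tran w=\phi_k(w)$ and $g\tran w'\le\phi_k(w')$ for all $w'$. Thus, at each time,
\[
(\gamma_k-\gamma_k^\circ)\tran(v_k-v_k^\circ)\ge\phi_k(v_k)-\frac\alpha2z_kx_k\ge\frac\alpha2z_kx_k-\delta Y_k.
\]
On the other hand, averaging (\ref{fej}) gives
\[
\av\big(\langle e,\gamma-\gamma^\circ\rangle_p\big)\le\frac{9\alpha^2}8+\frac{\delta^2}2+o(1).
\]
Combining the last two displays with (\ref{zx}) and (\ref{probe}), we find
\begin{equation}
C_L\ge\frac{\tau dG}{48}-\frac{d^2}{32}-(1+\tau)\delta^2-o(1).\label{L3}
\end{equation}

Finally, let $C$ be the largest of $d^2/64$, $\Phi/2048$, and $\tau dG/48-d^2/32$. Averaging the first and third values with weights $2/3$ and $1/3$ shows that $C\ge\tau dG/144$. Hence $\Lambda\le2192\,C$. Choose the problem that corresponds to $C$, fix $\delta$ small enough, and then take the limits that define $o(1)$. This proves (a) and (b). On a uniform network, (\ref{L1}) and (\ref{L2}) prove the statement for identical risks.

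\section{Proof of Theorem~\ref{t3}}\label{C}
Let $F_k(w)=\E J_k(w+\xi)$, with $\xi$ uniform on $[-r,r]^M$. Put $F=\sum_kp_kF_k$ and $D_k=d_k+2cr\sqrt M$.

\begin{lemma}\label{lem}
The function $F_k$ is $\eta$-strongly convex, $0\le F_k-J_k\le D_kr\sqrt M$, and $\nabla F_k$ is Lipschitz with constant $MD_k/(2r)$. For every $w$, the average $\frac1n\sum_tg_k(w+\xi_{k,t})$ has mean $\nabla F_k(w)$ and variance at most $\kappa_mD_k^2/n$.
\end{lemma}
\begin{IEEEproof}
Averaging preserves strong convexity. The bounds on $F_k-J_k$ follow from $\E\xi=0$ and
\[
0\le J_k(w+\xi)-J_k(w)-g_k(w)\tran\xi\le(d_k+c\|\xi\|)\|\xi\|.
\]
For the other claims, we may assume that $J_k$ is smooth. Indeed, mollification preserves convexity and (\ref{aff}), and the mollified gradients are locally bounded and converge to $g_k$ almost everywhere.

By (\ref{aff}), two gradients in the cube $w+[-r,r]^M$ differ by at most $D_k$. Integrating $\partial_i^2J_k$ along coordinate $i$ gives
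\begin{equation}
\mathrm{Tr}\,\nabla^2F_k(w)=\E\mathrm{Tr}\,\nabla^2J_k(w+\xi)\le MD_k/(2r).\label{tr}
\end{equation}
The Hessian is positive semi-definite, so this proves the Lipschitz bound. The claim about the mean holds because the cells have equal volume.

Let $\xi,\xi'$ be independent and uniform in one cell. Changing one coordinate at a time,
\[
\E\|g_k(w+\xi)-g_k(w+\xi')\|\le\frac{2r}m\sum_{i=1}^M\E\|\partial_ig_k(w+\xi)\|\le\frac{2r\sqrt M}m\,\E\mathrm{Tr}\,\nabla^2J_k(w+\xi).
\]
The last step uses that the Frobenius norm of a positive semi-definite matrix is at most its trace. By (\ref{tr}), the average of the left side over the cells is at most $M^{3/2}D_k/m$. It is also at most $D_k$. The variance within a cell equals $\frac12\E\|g_k(w+\xi)-g_k(w+\xi')\|^2$, so its average over the cells is at most $\kappa_mD_k^2$. Independence across cells completes the proof.
\end{IEEEproof}

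Below, $K$ denotes constants with the dependence allowed in the theorem, and $\bar\mu$ is small. By Lemma~\ref{lem} and (\ref{par}), all $\nabla F_k$ are Lipschitz with a common constant $H$ that satisfies $1\le H\le K\bar\mu^{-3/2}$.

Consider one round, and let $\mathbb E'$ denote expectation given the past at its start. A subscript $c$ denotes the $p$-weighted average across agents. Put
\[
X=\sum_kp_k\|x_k-\ws\|^2,\qquad\bar g=\sum_kp_k\nabla F_k(x_k).
\]
The gradient noises are conditionally centered given the perturbations, and the perturbations are independent across agents. Lemma~\ref{lem} and Assumption~3 therefore give $\mathbb E'\widetilde g_c=\bar g$ and
\begin{equation}
v:=\mathbb E'\|\widetilde g_c-\bar g\|^2\le\frac{\Sigma+K(r+X)}n,\qquad\mathbb E'\|\widetilde g\|_p^2\le K(1+X),\label{var}
\end{equation}
where $\Sigma=\sum_kp_k^2(\sigma_k^2+\kappa_md_k^2)$.

\subsection{The network average}
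The affine function
\[
\underline F(w)=\sum_kp_k\big[F_k(x_k)+\nabla F_k(x_k)\tran(w-x_k)\big]
\]
has slope $\bar g$ and satisfies
\begin{equation}
\frac\eta2\sum_kp_k\|w-x_k\|^2\le F(w)-\underline F(w)\le\frac H2\Big(\|w-x_c\|^2+\|x-\Pi x\|_p^2\Big).\label{model}
\end{equation}
From (\ref{n1})--(\ref{n2}),
\[
x=(1-\epsilon)y+\epsilon u,\qquad u=(1-\epsilon)z+\epsilon x,\qquad y_c^+=x_c-\epsilon\bar\mu\,\widetilde g_c,\qquad z_c^+=u_c-\bar\mu\,\widetilde g_c.
\]
These identities, (\ref{model}), and $\epsilon=\bar\mu\eta/2$ give
\begin{align*}
\mathbb E'F(y_c^+)&\le\underline F(x_c)-\epsilon\bar\mu\|\bar g\|^2+\frac{H\epsilon^2\bar\mu^2}2\big(\|\bar g\|^2+v\big)+\frac H2\|x-\Pi x\|_p^2,\\
\underline F(x_c)&\le(1-\epsilon)F(y_c)+\epsilon F(\ws)-\frac{\epsilon\eta}2X+\epsilon\,\bar g\tran(u_c-\ws),\\
\frac\eta4\mathbb E'\|z_c^+-\ws\|^2&\le(1-\epsilon)\frac\eta4\|z_c-\ws\|^2+\frac{\epsilon\eta}4X-\epsilon\,\bar g\tran(u_c-\ws)+\frac{\epsilon\bar\mu}2\big(\|\bar g\|^2+v\big).
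\end{align*}
Add the three inequalities. Since $H\epsilon\bar\mu\le K\sqrt{\bar\mu}\le1$, the total coefficient of $\|\bar g\|^2$ is non-positive. With $W=F(y_c)-F(\ws)+\frac\eta4\|z_c-\ws\|^2$, we obtain
\begin{equation}
\mathbb E'W^+\le(1-\epsilon)W-\frac{\epsilon\eta}4X+\frac{\epsilon\bar\mu}2\big(1+K\sqrt{\bar\mu}\big)v+\frac H2\|x-\Pi x\|_p^2.\label{W}
\end{equation}

\subsection{The disagreement}
Since $A$ is primitive, the formula $|a|_*^2=\sum_{t\ge0}\|P^t(a-\Pi a)\|_p^2$ defines a seminorm on block vectors. It satisfies $\|a-\Pi a\|_p\le|a|_*\le K\|a-\Pi a\|_p$ and $|Pa|_*\le\lambda_0|a|_*$ for some $\lambda_0\in(0,1)$. Choose $B\ge1$ with $\lambda_1=\lambda_0(1+1/B)<1$, and set
\[
\Gamma=|y|_*+B\epsilon|z|_*\ge\|x-\Pi x\|_p.
\]
By (\ref{n2}),
\[
|y^+|_*\le\lambda_0\big(|y|_*+\epsilon|z|_*\big)+K\epsilon\bar\mu\|\widetilde g\|_p,\qquad|z^+|_*\le\lambda_0\big(|z|_*+\epsilon|y|_*\big)+K\bar\mu\|\widetilde g\|_p.
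\]
For $\epsilon\le1/B$, it follows that $\Gamma^+\le\lambda_1\Gamma+K\epsilon\bar\mu\|\widetilde g\|_p$. Convexity of the square and (\ref{var}) then give
\begin{equation}
\mathbb E'(\Gamma^+)^2\le\lambda_1\Gamma^2+K\epsilon^2\bar\mu^2(1+X).\label{Gam}
\end{equation}

\subsection{Combining the estimates}
Let $\Psi=W+H\Gamma^2/(1-\lambda_1)$, and assume $\epsilon\le(1-\lambda_1)/2$. We combine (\ref{var}), (\ref{W}), and (\ref{Gam}), using $\bar\mu/n=\mu\le\bar\mu$ and $H\epsilon\bar\mu^2\le K\bar\mu^{3/2}$:
\[
\mathbb E'\Psi^+\le(1-\epsilon)\Psi-\epsilon\Big(\frac\eta4-K\bar\mu\Big)X+\epsilon\Big(\frac{\mu\Sigma}2+K\bar\mu^{3/2}\Big).
\]
The term in $X$ can be dropped for small $\bar\mu$. Initially $\Gamma=0$ and $\Psi\le K$. Thus, after $j$ rounds,
\begin{equation}
\E\Psi_j\le K(1-\epsilon)^j+\frac{\mu\Sigma}2+K\bar\mu^{3/2}.\label{Psi}
\end{equation}
By Lemma~\ref{lem},
\begin{equation}
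\Psi\ge J(y_c)-J(\ws)+\frac\eta4\|z_c-\ws\|^2+\Gamma^2-Kr.\label{low}
\end{equation}
Since $r=\bar\mu^{3/2}$ and $(1-\epsilon)^j\le e^{-\mu\eta i/2}$, this proves (\ref{new}) with $y_c$ in place of $y_k$.

It remains to pass to the individual agents. Strong convexity, (\ref{Psi}), and (\ref{low}) bound $\E\|y_c-\ws\|^2$, $\E\|z_c-\ws\|^2$, and $\E\Gamma^2$ by $K$ in every round. The same then holds for $\E X$ and $\E\|y_k-\ws\|^2$. Inserting this into (\ref{Gam}) gives $\E\Gamma^2\le K\bar\mu^4$. Finally, $\|y_k-y_c\|\le\Gamma/\sqrt{p_k}$, and the sub-gradients of $J$ at $y_k$ have norm at most $d+c\|y_k-\ws\|$. Hence $\E J(y_k)-\E J(y_c)\le K\bar\mu^2$, and (\ref{new}) follows.

\end{document}
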